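# NON-LINEAR SYSTEM IDENTIFICATION FROM ONE INPUT RECORD: EXACT MOMENT CONDITIONS FOR NOISE OF ARBITRARY COLOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-linearity of a stable Hammerstein system is recovered from one fixed realization of an i.i.d. input having a density. We ask when a typical realization gives almost sure convergence under all stationary ergodic noises $Z$ at once. At a prescribed regular point the exact condition is $E|Z|\log^+|Z|<\infty$, the same as for white noise. This holds for the trigonometric estimate of order $n^\alpha$, $0<\alpha<1$, where the relevant Fourier series converge. It also holds, uniformly over a power range of bandwidths, for kernel estimates with even, unimodal, compactly supported kernels. With one bandwidth $n^{-\alpha}$, a first moment suffices at almost every point. For the recursive window estimate, in contrast, colour matters. White noise needs only a first moment, and we find the stronger, exact condition for coloured noise when the bandwidths $h_i$ are such that $ih_i$ grows slowly and regularly. This gives the exact endpoint classes, $L\log\log L$ and $L(\log L)^{1/\gamma}$, for two families of Bourgain's random ergodic averages.

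**Key Words.** Hammerstein system, coloured noise, kernel estimate, orthogonal series estimate, random ergodic theorem.

## 1. INTRODUCTION

We study how the correlation of the noise affects almost sure convergence of non-parametric identification algorithms. Greblicki and Hasiewicz [8], continuing [9], found that kernel and orthogonal series estimates converge in probability under the same conditions for white noise and for linearly filtered noise of finite variance. Their probability includes an average over the random input, and this average is what removes the correlation (see also [16]).

In an experiment, however, the input is generated once, is known, and is often replayed. We therefore fix the input record and require it to work for every stationary ergodic noise with a given marginal law. No mixing and no variance are assumed. The table shows which function of $|Z|$ must be integrable, under the assumptions of Sections 3 and 4.

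| Estimate | Convergence at | White noise | Every colour |
|---|---|---|---|
| kernel, bandwidth $n^{-\alpha}$ | almost every point | $t$ | $t$ |
| kernel, all bandwidths in $[n^{-\alpha},n^{-\alpha'}]$ | a prescribed point | $t\log^+t$ | $t\log^+t$ |
| trigonometric, order $n^\alpha$ | a prescribed point | $t\log^+t$ | $t\log^+t$ |
| recursive, bandwidths obeying (4.7)-(4.8) | a prescribed point | $t$ | $t\log\log\nu(t)$ |

Here $0<\alpha'<\alpha<1$, and $\nu(t)$ is the time at which $ih_i$ reaches $t$. The first moment is needed to speak of zero mean at all. The stronger conditions are necessary and sufficient for each individual marginal law.

The closest earlier work belongs to ergodic theory. The recursive estimate averages the noise over independently selected times, and such averages were introduced by Bourgain [3]. He showed that a moment of order $p>1$ suffices for selection probabilities as small as $(\log\log i)^B/i$, $B>1/(p-1)$. For probabilities $i^{-\alpha}$, a first moment suffices if $\alpha<1/2$ (LaVictoire [11]) or $\alpha=1/2$ (Burstein, Catani and Krause [4]). Sequences separating integrability classes have been built by perturbation [2], [12]. For the sparser random sequences in the last row, we know of no published determination of the exact class.

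We split the noise according to its size, as in Urban and Zienkiewicz [15], Christ [5] and LaVictoire [11]. Theorems 1(b) and 4(a) are adaptations of their method. Two further ingredients give the exact conditions. One is a joint spectral bound for many windows, which removes a logarithmic loss. The other is a noise built from sums of the selected times, in the spirit of the counterexamples for lacunary sequences in [1].

## 2. BACKGROUND

A *record* is a realization of the i.i.d. input $\{U_i;\ i\in\mathbb Z\}$. A *noise* is a strictly stationary ergodic sequence $\{Z_i\}$, defined on its own probability space, with $E|Z_0|<\infty$ and $EZ_0=0$. It is *white* if it is i.i.d. The output of a stable linear filter driven by white noise is a noise in this sense.

The phrase "for almost every record and every noise" means that there is one set of records of probability one which serves all the noises concerned. Once a record is fixed, "a.s." refers to the noise. Logarithms are to base 2, except for $\ln$.

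The difficulty is already present in the memoryless system $Y_i=m(U_i)+Z_i$. A window estimate averages the noise over about $k=nh$ of the first $n$ instants. After centring, the squared frequency response of its weights is typically of order $1/k$ at any given frequency. Its maximum over all frequencies is of order $(\log n)/k$, and a coloured noise may put its power there. The question is whether this logarithm changes the conditions for convergence.

## 3. THE SYSTEM

We consider the Hammerstein system

$$Y_n=\sum_{p=0}^\infty\lambda_pm(U_{n-p})+Z_n,\qquad \sum_p|\lambda_p|<\infty,\qquad Em^2(U_0)<\infty, \tag{3.1}$$

where $U_0$ has a density $f$. We fix a lag $d$ with $\lambda_d\ne0$, so a delay is allowed. The estimates recover

$$\mu(u)=\lambda_dm(u)+Em(U_0)\sum_{p\ne d}\lambda_p,$$

that is, $m$ up to scale and shift.

A point $u$ is *regular* if $f(u)>0$, $u$ is a Lebesgue point of $f$ and of $mf$, and

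$$\sup_{r>0}\frac1r\int_{|v-u|\le r}(1+m^2(v))f(v)\,dv<\infty. \tag{3.2}$$

Almost every point with $f(u)>0$ is regular. So is every such point at which $f$ and $m$ are continuous.

## 4. IDENTIFICATION ALGORITHMS

### 4.1. Kernel Estimate

Let $K\ge0$ be bounded, even, non-increasing on $[0,\infty)$ and zero outside $[-1,1]$, with $\int K=1$. Put

$$\hat m_{n,h}(u)=\sum_{i=1}^nY_{i+d}K\Big(\frac{u-U_i}h\Big)\Big/\sum_{i=1}^nK\Big(\frac{u-U_i}h\Big). \tag{4.1}$$

A ratio with zero denominator is taken to be zero.

**Theorem 1**

Let $0<\alpha<1$ and $h(n)=n^{-\alpha}$.

(a) For almost every record and every noise, a.s., $\hat m_{n,h(n)}(u)\to\mu(u)$ at Lebesgue-almost every $u$ with $f(u)>0$.

(b) Let $u$ be regular. For almost every record and every noise with $E|Z_0|\log^+\log^+|Z_0|<\infty$, we have $\hat m_{n,h(n)}(u)\to\mu(u)$ a.s.

The exceptional points in (a) may depend on the noise.

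A bandwidth chosen from the data calls for convergence that is uniform in $h$; see [7] for independent observations.

**Theorem 2**

Let $u$ be regular, let $0<\alpha'<\alpha<1$, and put

$$\Delta_n=\sup\{|\hat m_{n,h}(u)-\mu(u)|:\ n^{-\alpha}\le h\le n^{-\alpha'}\}.$$

(a) For almost every record and every noise with $E|Z_0|\log^+|Z_0|<\infty$, we have $\Delta_n\to0$ a.s.

(b) If a white noise has $E|Z_0|\log^+|Z_0|=\infty$, then for almost every record $\limsup\Delta_n=\infty$ a.s.

### 4.2. Orthogonal Series Estimate

Fix $u$ with $f(u)>0$. For a real orthonormal system $\{\varphi_k\}$, put $\psi_k(v)=\varphi_k(u)\varphi_k(v)$. For the trigonometric system we join the two functions of each frequency, so that $\psi_0=1/(2\pi)$ and $\psi_k(v)=\pi^{-1}\cos k(u-v)$. With $D_N=\sum_{k\le N}\psi_k$, the estimate of [8] is

$$\bar m_n(u)=\sum_{i=1}^nY_{i+d}D_{N(n)}(U_i)\Big/\sum_{i=1}^nD_{N(n)}(U_i). \tag{4.2}$$

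As in [8], the expansions of $f$ and $mf$ must converge at $u$:

$$ED_N(U_0)\to f(u),\qquad E\{m(U_0)D_N(U_0)\}\to m(u)f(u). \tag{4.3}$$

We also assume that, for all $y>0$ and all finite intervals $Q$ of non-negative integers,

$$P\{\sup_N|D_N(U_0)|>y\}\le C/y, \tag{4.4}$$

$$E\Big\{(1+m^2(U_0))\Big(\sum_{k\in Q}\psi_k(U_0)\Big)^2\Big\}\le C|Q|. \tag{4.5}$$

These two conditions are checked for the classical systems in Section 5.

**Theorem 3**

Let $N(n)=\lfloor n^\alpha\rfloor$, $0<\alpha<1$, and let (4.3)-(4.5) hold.

(a) For almost every record and every noise with $E|Z_0|\log^+|Z_0|<\infty$, we have $\bar m_n(u)\to\mu(u)$ a.s.

(b) Let the system be trigonometric, let $f$ vanish outside $[-\pi,\pi]$, and let $u\in(-\pi,\pi)$ be regular. If a white noise has $E|Z_0|\log^+|Z_0|=\infty$, then for almost every record $\limsup|\bar m_n(u)|=\infty$ a.s.

### 4.3. Recursive Estimate

The following estimate (cf. [6], [10]) needs no stored data:

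$$\tilde m_n(u)=\sum_{i=1}^n\chi_iY_{i+d}\Big/\sum_{i=1}^n\chi_i,\qquad \chi_i=1\{|U_i-u|\le h_i\}. \tag{4.6}$$

Assume that

$$h_i>0\text{ is non-increasing},\qquad G(i)=ih_i\text{ is non-decreasing and unbounded}. \tag{4.7}$$

Put $\nu(t)=\min\{i\ge16:G(i)\ge t\}$ and $\Lambda(t)=\log\log\nu(t)$. Assume that for some $C,\eta>0$ and all large $t$,

$$\Lambda(t^2)\le C\Lambda(t),\qquad \Lambda(t)\ge(1+\eta)\log\log t. \tag{4.8}$$

For white noise, the selected noise values are i.i.d. given the record. Their mean therefore tends to zero with no further moment condition. For coloured noise the answer is different.

**Theorem 4**

Let $u$ be regular and let (4.7)-(4.8) hold. Almost every record has the following properties.

(a) For every noise with $E|Z_0|\Lambda(|Z_0|)<\infty$, and for every white noise, $\tilde m_n(u)\to\mu(u)$ a.s.

(b) Every law $\Pi$ with zero mean and $\int|z|\Lambda(|z|)\,\Pi(dz)=\infty$ is the marginal law of a noise for which $\limsup|\tilde m_n(u)|=\infty$ a.s. This noise is a time-invariant function of an i.i.d. sequence.

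(c) There are a white noise $\{\xi_i\}$ and a filter with $\omega_p\ge0$, $\sum_{p\ge0}\omega_p=1$, such that $\limsup\tilde m_n(u)=\infty$ a.s. for the noise $Z_i=\sum_{p\ge0}\omega_p\xi_{i-p}$.

In (b) and (c) the law of the noise is chosen after the record has been drawn.

## 5. EXAMPLES

The rectangular, triangular and parabolic kernels are admissible in Theorems 1 and 2. Conditions (4.4)-(4.5) hold in the following cases.

*1. Trigonometric system*, with $f$ and $u$ as in Theorem 3(b). Here $|\sum_{k\in Q}\psi_k(v)|\le C\min(|Q|,|u-v|^{-1})$ on $[-\pi,\pi]$. Both conditions follow from (3.2), the second by summing over dyadic shells around $u$.

*2. Legendre system*, with $|u|<1$ and $(1+m^2)f$ bounded and supported in $[-1,1]$. We have $|\varphi_k(v)|\le C(1-v^2)^{-1/4}$ [14]. Orthonormality gives (4.5). The Christoffel-Darboux formula gives $|D_N(v)|\le C(1-v^2)^{-1/4}/|u-v|$, and hence (4.4).

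*3. Hermite system*, with $(1+m^2)f$ bounded. We have $|\varphi_k|\le1$, and $|\varphi_k(v)|\le Ck^{-1/4}$ for $|v|\le\sqrt k$ [14]. The same two arguments apply, with $|D_N(v)|\le C(1+|u-v|^{-1})$.

Conditions (4.7)-(4.8) hold for the following bandwidths, taken to be constant for small $i$:

$$h_i=i^{-1}\exp\{(\ln i)^\gamma\},\quad0<\gamma<1,\qquad\Lambda(t)\sim\gamma^{-1}\log\log t; \tag{5.1}$$

$$h_i=i^{-1}\exp\{(\ln\ln i)^\gamma\},\quad\gamma>0,\qquad\Lambda(t)\asymp(\log t)^{1/\gamma}. \tag{5.2}$$

Taking $m=0$, $u=0$ and $U_0$ uniform on $[-1,1]$ in Theorem 4, and subtracting the mean, we obtain the following.

**Corollary**

Let $\chi_i$ be independent zero-one variables with means $\min(1,h_i)$, where $h_i$ obeys (4.7)-(4.8). With probability one, the following holds for every integrable law $\Pi$. The averages

$$\sum_{i\le n}\chi_i\,\phi(T^ix)\Big/\sum_{i\le n}\chi_i$$

converge almost everywhere, for every invertible ergodic probability-preserving $T$ and every $\phi$ with law $\Pi$, if and only if $\int|z|\Lambda(|z|)\,\Pi(dz)<\infty$. In particular, the exact class is $L\log\log L$ for (5.1) and $L(\log L)^{1/\gamma}$ for (5.2).

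## 6. FINAL REMARKS

For the estimates of Theorems 1(a) and 2, and for the trigonometric estimate, the insensitivity to colour observed in [8] persists for a single record and under the weakest possible moments. The reason is the same in each case. At least of order $\log n$ windows enter the bound together, either at different points or at different sample sizes, and no frequency can resonate with all of them.

The recursive estimate at a prescribed point lacks this protection. Under (4.7)-(4.8), even a stable linear filter can turn a harmless white noise into one that destroys convergence.

One case is not settled here. For a single power-law bandwidth and a prescribed point, Theorem 1(b) gives a sufficient condition for every $\alpha<1$. We have not decided whether its factor $\log^+\log^+|Z_0|$ can always be dropped.

## 7. APPENDIX

### 7.1. Auxiliary Results

Constants $C,c>0$ may change from line to line and do not depend on the noise. By stationarity we write $Z_i$ for $Z_{i+d}$. Put

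$$V_i=\sum_p\lambda_pm(U_{i+d-p})=V_i'-V_i'',$$

where $V'$ and $V''$ are the sums of the positive and of the negative parts of the terms. We call $V,V',V''$ and the constant 1 *signals*.

A *weight* of length $n$ is a sequence $w(1),\dots,w(n)$ in which $w(i)$ is a function of $U_i$. Let $\bar w$ be its mean over the input, and put

$$w^\circ=w-\bar w,\qquad\langle w,X\rangle=\sum_iw(i)X_i,\qquad\mathcal E(w)=\sum_iE\{w(i)^2(1+m^2(U_i))\}.$$

For a scalar or matrix sequence, $\|w\|_*$ is the supremum over $\theta$ of the operator norm of $\sum_iw(i)\exp(2\pi\sqrt{-1}\,i\theta)$.

For an integrable stationary ergodic $X$ and $t_n\to\infty$, Birkhoff's theorem gives

$$n^{-1}\sum_{i\le n}|X_i|1\{|X_i|>t_n\}\to0\quad\text{a.s.} \tag{A.1}$$

**Lemma 1.** For deterministic matrices $w(1),\dots,w(n)$ and a stationary vector sequence $X$,

$$E\|\langle w,X\rangle\|^2\le\|w\|_*^2\,E\|X_0\|^2.$$

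*Proof.* Plancherel's theorem gives $\sum_{x=1}^T\|\sum_iw(i)X_{x+i}\|^2\le\|w\|_*^2\sum_{i=1}^{T+n}\|X_i\|^2$. Take expectations, divide by $T$, and let $T\to\infty$. □

The next lemma is of Salem-Zygmund type [13].

**Lemma 2.** Let $w(1),\dots,w(n)$ be independent real $r\times s$ matrices.

(a) If $r=s=1$, then $E\|w^\circ\|_*^2\le C\log(2n)\sum_iEw(i)^2$.

(b) Suppose that $\|w(i)\|\le\beta$, and that $\sum_iE(a^{\mathsf T}w(i)b)^2\le\sigma^2$ for all unit vectors $a,b$. If $T\ge r+s+\log n$, then

$$P\{\|w^\circ\|_*>C(\sigma\sqrt T+\beta T)\}\le2^{-T}.$$

*Proof.* By Bernstein's inequality for the derivative of a trigonometric polynomial, the supremum over $\theta$ is at most twice the maximum over $7n$ equally spaced points. For (a), symmetrize and apply Hoeffding's inequality conditionally on $w$.

For (b), separate the real and imaginary parts. The norm of a real matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two unit spheres, which have at most $9^r$ and $9^s$ points. This leaves at most $14\cdot9^T$ scalar sums. Apply Bernstein's tail inequality to each. □

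**Lemma 3.** Let $\{w_\iota\}$ be a countable family of weights of lengths $n_\iota$.

(a) If $\sum\mathcal E(w_\iota)<\infty$, then for almost every record and each signal $S$,

$$\sum_\iota|\langle w_\iota,S\rangle-E\langle w_\iota,S\rangle|^2<\infty.$$

(b) If $\sum t_\iota\log(2n_\iota)\mathcal E(w_\iota)<\infty$, then for almost every record and every integrable stationary $X$,

$$\sum_\iota|\langle w_\iota^\circ,X1\{|X|\le t_\iota\}\rangle|^2<\infty\quad\text{a.s.}$$

*Proof.* (a) A signal has the form $S_i=\sum_sg_s(U_{i+s})$, with $\sum_s\|g_s(U_0)\|_2<\infty$ and $g_0^2\le C(1+m^2)$. The term $s=0$ gives a sum of independent variables with variance at most $C\mathcal E(w)$. For $s\ne0$, the centred product $w(i)g_s(U_{i+s})$ equals

$$w^\circ(i)g_s^\circ(U_{i+s})+\bar w(i)g_s^\circ(U_{i+s})+w^\circ(i)\bar g_s.$$

Each of these three sequences is orthogonal in $i$. So the term $s$ has standard deviation at most $3\|g_s(U_0)\|_2\mathcal E(w)^{1/2}$. Hence $\operatorname{var}\langle w,S\rangle\le C\mathcal E(w)$.

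(b) By Lemma 2(a), $\sum t_\iota\|w_\iota^\circ\|_*^2<\infty$ for almost every record. Apply Lemma 1 and the bound $EX_0^21\{|X_0|\le t\}\le tE|X_0|$. □

**Lemma 4.** Let $B_i=B(U_i)\ge0$ satisfy $P\{B_0>y\}\le C/y$ for all $y>0$, and let $0<\varepsilon<1$. For almost every record and every stationary ergodic $X\ge0$ with $EX_0\log^+X_0<\infty$,

$$n^{-1}\sum_{i\le n}B_iX_i1\{X_i>n^\varepsilon\}\to0\quad\text{a.s.}$$

*Proof.* The terms are non-negative and $\varepsilon$ is arbitrary, so it suffices to take $n=2^j$. Put $X^{(l)}=X1\{2^l<X\le2^{l+1}\}$. Since $X_i/i\to0$ a.s., for large $j$ only the levels $\lfloor\varepsilon j\rfloor\le l<j$ contribute. Call such pairs $(j,l)$ admissible. Each $l$ belongs to at most $(l+1)/\varepsilon$ of them. Define

$$w_{jl}(i)=2^{-j}B_i1\{B_i\le2^{j-l}\}1\{i\le2^j\}.$$

*Large weights.* The number of $i\le2^j$ with $B_i>2^{j-l}$ is binomial with mean $O(2^l)$. It exceeds $C2^l$ with probability at most $\exp(-2^l)$. So for almost every record it is at most $C2^l$ for all but finitely many admissible pairs. Moreover,

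$$\sum_l(l+1)2^lP\{X_0^{(l)}\ne0\}<\infty.$$

By the Borel-Cantelli lemma, a.s. only finitely many triples $(j,l,i)$ have both $B_i>2^{j-l}$ and $X_i^{(l)}\ne0$. It remains to show that $\sum_l\langle w_{jl},X^{(l)}\rangle\to0$, the sum being over admissible $l$.

*Means.* We have $\bar w_{jl}(i)\le Cj2^{-j}$, and $j\le C(1+\log X_i)$ on admissible levels. Thus $\sum_l\langle\bar w_{jl},X^{(l)}\rangle\to0$, by (A.1) applied to $X(1+\log^+X)$.

*Fluctuations.* Let $J$ be a power of 2. For $i\le2^{2J}$, let $w(i)$ be the matrix with rows $J<j\le2J$ and columns $\lfloor\varepsilon J\rfloor\le l<2J$. Its entries are $2^{l/2}w_{jl}(i)$ for admissible pairs and zero otherwise. They are at most $2^{-l/2}$, so $\|w(i)\|\le CJ2^{-\varepsilon J/2}$.

For unit vectors $a,b$ put

$$a_k^*=\sum_{j\ge k}|a_j|2^{-(j-k)/2},\qquad b_k^*=\sum_{l\le k}|b_l|2^{-(k-l)/2}.$$

By Young's inequality both sequences have bounded $\ell^2$ norms.

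The $j$th entry of $w(i)b$ vanishes if $B_i>2^j$. If $2^{j-k-1}<B_i\le2^{j-k}$ with $k\ge0$, its modulus is at most $2^{-k/2}b_k^*$. This event has probability at most $C2^{k-j}$. The second moment of the entry is therefore at most $C2^{-j}$.

The entry also vanishes if $i>2^j$. For $2^{k-1}<i\le2^k$, Minkowski's inequality then gives $E(a^{\mathsf T}w(i)b)^2\le C2^{-k}(a_k^*)^2$. Summing over $i$, we may take $\sigma^2=C$ in Lemma 2(b). With $T=5J$ we obtain, for almost every record,

$$\|w^\circ\|_*^2\le CJ\quad\text{for all large }J.$$

Apply Lemma 1 to the vector sequence $(2^{-l/2}X^{(l)})_l$. It gives

$$\sum_{J<j\le2J}E\Big|\sum_l\langle w_{jl}^\circ,X^{(l)}\rangle\Big|^2\le CJ\sum_{l\ge\lfloor\varepsilon J\rfloor}EX_0^{(l)}.$$

The sum of the right-hand side over dyadic $J$ is at most $C\sum_l(l+1)EX_0^{(l)}<\infty$. So the fluctuations tend to zero a.s. □

### 7.2. Proof of Theorem 1

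Put $w_{n,h}(i)=(nh)^{-1}K((u-U_i)/h)$ for $i\le n$. At a regular point, $\mathcal E(w_{n,h})\le C/(nh)$. The Lebesgue point property shows that $E\langle w_{n,h},S\rangle$ has a limit as $h\to0$ for every signal $S$. The limit is $f(u)$ for $S=1$ and $f(u)\mu(u)$ for $S=V$.

It suffices to prove that $\langle w_{n,h},S\rangle$ has the same limit for $S=1,V',V''$, and that

$$\langle w_{n,h},X\rangle\to f(u)EX_0\qquad\text{for }X=Z^+,Z^-. \tag{A.2}$$

For non-negative $X$, the quantity $nh\langle w_{n,h},X\rangle$ is non-decreasing in both $n$ and $h$. We may therefore fix a rational $q\in(1,2]$, work along the two sequences

$$n_j=\lfloor q^j\rfloor,\qquad h_j=n_{j\pm1}^{-\alpha},$$

and let $q\downarrow1$ at the end. Put $k_j=n_jh_j$, which grows geometrically, and $t_j=k_j/j^3$.

Lemma 3(a) settles the signals. Applied to the rectangular kernel, it also shows that eventually at most $Ck_j$ indices $i\le n_j$ satisfy $|U_i-u|\le h_j$.

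By Lemma 3(b) and (A.1), the part $X1\{X\le t_j\}$ produces the limit in (A.2). The part $X1\{X>k_j\}$ eventually contributes nothing, because $\sum k_jP\{X_0>k_j\}<\infty$. Put $X^{[j]}=X1\{t_j<X\le k_j\}$. It remains to show that

$$R_j(u)=k_j^{-1}\sum_{i\le n_j}1\{|U_i-u|\le h_j\}X_i^{[j]}\to0.$$

*Part (b).* The number of $j$ with $t_j<x\le k_j$ is $O(1+\log^+\log^+x)$. Hence $\sum_jEX_0^{[j]}<\infty$, and so $\sum_jER_j(u)<\infty$.

*Part (a).* Fix a positive integer $H$. Among the intervals $I_{jr}=[(r-1)h_j,(r+2)h_j]$, $r\in\mathbb Z$, retain those with $|r|h_j\le H$ and $P\{U_0\in I_{jr}\}\le Hh_j$. Divide them into at most $C/(jh_j)$ groups of at most $j$ intervals.

For one group, let $w(i)$ be the column of indicators $1\{U_i\in I_{jr}\}$. Each point lies in at most four intervals. Lemma 2(b) therefore applies with $\beta=2$, $\sigma^2=4Hk_j$ and $T=3j$. There are $O(2^j)$ groups. So for almost every record and all large $j$, every group has $\|w^\circ\|_*^2\le Cjk_j$.

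For $u\in[rh_j,(r+1)h_j)$ put

$$\delta_j(u)=k_j^{-1}\sum_{i\le n_j}\big(1\{U_i\in I_{jr}\}-P\{U_0\in I_{jr}\}\big)X_i^{[j]}$$

if $I_{jr}$ is retained, and $\delta_j(u)=0$ otherwise. By Lemma 1, for large $j$,

$$E\int\delta_j^2(u)\,du\le h_j\cdot\frac C{jh_j}\cdot\frac{jk_j}{k_j^2}E(X_0^{[j]})^2\le\frac C{k_j}EX_0^21\{X_0\le k_j\}.$$

The sum of these bounds is at most $CEX_0$. Hence, a.s., $\delta_j(u)\to0$ for almost every $u$.

If $u$ is regular and $H$ is large enough, the interval belonging to $u$ is always retained. Then

$$R_j(u)\le|\delta_j(u)|+Hn_j^{-1}\sum_{i\le n_j}X_i^{[j]},$$

and the last term tends to zero by (A.1).

Finally, the conditions imposed on the record through Lemma 3 do not involve the noise, and they are jointly measurable in $u$ and the record. By Fubini's theorem, almost every record satisfies them for almost every regular $u$. A second use of Fubini's theorem, over $u$ and the noise, completes the proof. □

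### 7.3. Proof of Theorem 2

*Part (a).* By the same monotonicity, it suffices to treat the pairs $n=\lfloor q^j\rfloor$, $h=q^{-l}$ with $n^{-\alpha}/8\le h\le8n^{-\alpha'}$. There are $O(j)$ pairs for each $j$, and each has $\mathcal E(w_{n,h})\le Cn^{\alpha-1}$.

Put $\varepsilon=(1-\alpha)/2$. Lemma 3 with $t=n^\varepsilon$, together with (A.1), settles the signals and the part $X1\{X\le n^\varepsilon\}$, uniformly over these pairs. Since $w_{n,h}(i)\le K(0)/(n|U_i-u|)$ for every $h$, Lemma 4 with $B(v)=1/|v-u|$ settles the remaining part.

*Part (b).* The signals converge uniformly, as above. We must show that $\|S_n\|$ is unbounded, where $S_n=\langle w_n,Z\rangle$, $w_n=(w_{n,h})_h$, and $\|\cdot\|$ is the supremum over the bandwidth range. We work on the joint probability space and use Fubini's theorem at the end.

There are $0<a<b<1$ and $c>0$ such that, for large $n$,

$$P\{\|nw_n(n)\|\ge cy\}\ge c/y\qquad\text{for }n^a\le y\le n^b. \tag{A.3}$$

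Indeed, take $a=\alpha'$, $b=\alpha$ and $h=1/y$. The kernel is bounded below near zero, and $f(u)>0$.

Let $R_n=w_n(n)Z_n$ and fix $A>0$. Condition on $Z_n$, put $z=c|Z_n|/(4A)$, and use (A.3) with $y=n/z$. The conditional probability of $\|R_n\|>3A$ is at least $cz/n$ whenever $z^{1/(1-a)}\le n\le z^{1/(1-b)}$. For large $z$, the sum of $1/n$ over this range is of order $\log z$. Hence

$$\sum_nP\{\|R_n\|>3A\}=\infty.$$

Also $P\{\|R_n\|\le A\}\to1$, since $\|R_n\|\le Cn^{\alpha-1}|Z_n|$.

Now $S_n-R_n$ is determined by the past $\{U_i,Z_i;\ i<n\}$, and $R_n$ is independent of it. Distinguishing whether or not $\|S_n-R_n\|\le2A$, we get

$$P\{\|S_n\|>A\mid\text{past}\}\ge\min\big(P\{\|R_n\|>3A\},\,P\{\|R_n\|\le A\}\big).$$

By Lévy's conditional Borel-Cantelli lemma, $\|S_n\|>A$ infinitely often a.s. □

### 7.4. Proof of Theorem 3

*Part (a).* Put $w_n(i)=D_{N(n)}(U_i)/n$ for $i\le n$, and $\varepsilon=(1-\alpha)/2$. For each $j$, let $I$ run over the dyadic subintervals of $\{1,\dots,2^j\}$, and let $Q$ run over those of $\{0,\dots,2^{\lceil\alpha j\rceil+1}-1\}$. Define

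$$w_{jIQ}(i)=j2^{-j}1\{i\in I\}\sum_{k\in Q}\psi_k(U_i).$$

By (4.5), $\sum_{I,Q}\mathcal E(w_{jIQ})\le Cj^42^{-(1-\alpha)j}$. So Lemma 3 applies to this family with $t=2^{\varepsilon j}$.

For $2^{j-1}<n\le2^j$, the set $\{1,\dots,n\}\times\{0,\dots,N(n)\}$ is a disjoint union of at most $Cj^2$ products $I\times Q$. By the Cauchy-Schwarz inequality, the square of a centred sum formed with $w_n$ is at most $C$ times the sum of the corresponding squares formed with the $w_{jIQ}$. Together with (4.3), this gives

$$\langle w_n,1\rangle\to f(u),\qquad\langle w_n,V\rangle\to f(u)\mu(u),\qquad\langle w_n^\circ,Z1\{|Z|\le2^{\varepsilon j}\}\rangle\to0.$$

The numbers $n\bar w_n(i)$ do not depend on $i$ and are bounded. So $\langle\bar w_n,Z1\{|Z|\le2^{\varepsilon j}\}\rangle\to0$ by Birkhoff's theorem and (A.1). The larger noise values are covered by Lemma 4 with $B=\sup_N|D_N|$.

*Part (b).* With $x=u-v$, we have $|D_N(v)|\ge|\sin(N+\tfrac12)x|/(\pi|x|)$. Let $n^{\alpha/3}\le y\le n^{\alpha/2}$ with $n$ large. The set where $|x|\le1/y$ and $|\sin(N(n)+\tfrac12)x|\ge\tfrac12$ has measure at least $1/y$. Since $u$ is a Lebesgue point of $f$, its probability is at least $f(u)/(2y)$. This proves (A.3). As $|D_N|\le C(N+1)$, the proof of Theorem 2(b) applies. □

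### 7.5. Proof of Theorem 4

Put $p_i=E\chi_i$ and $\kappa(n)=\sum_{i\le n}p_i$. The second inequality in (4.8), with $t=G(i)$, gives $\log G(i)\le(\log i)^{1/(1+\eta)}$ for large $i$. Hence $h_i\to0$, $p_i\sim2f(u)h_i$, and eventually $p_i\le i^{-1/2}$. Monotonicity of $G$ gives, for large $n$,

$$cG(\lceil\sqrt n\rceil)\log n\le\kappa(n)\le CG(n)\log n. \tag{A.4}$$

For rational $q\in(1,2]$ define

$$\tau_j=\min\{n:\kappa(n)\ge q^j\},\qquad L_j=\log\tau_j,\qquad g_j=q^j/L_j,$$

and put $w_j(i)=q^{-j}\chi_i$ for $i\le\tau_j$. By (A.4), $g_j\ge cG(\lceil\sqrt{\tau_j}\rceil)\to\infty$. Finitely many initial values of $j$ are ignored below.

Since $\mathcal E(w_j)\le Cq^{-j}$, Lemma 3(a) and the monotonicity argument of Section 7.2 give, for almost every record,

$$\sum_{i\le n}\chi_i\sim\kappa(n),\qquad\sum_{i\le n}\chi_iV_i\Big/\sum_{i\le n}\chi_i\to\mu(u). \tag{A.5}$$

So only the averages $\mathcal A_nZ=\sum_{i\le n}\chi_iZ_i/\sum_{i\le n}\chi_i$ remain to be examined. For white noise they tend to zero by the strong law.

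*Part (a).* We first show that, for $t\ge2$,

$$\sum_j\min(q^j,\,t,\,t^2/g_j)\le Ct\Lambda(t). \tag{A.6}$$

Let $y\ge2$ and $g_j\le2y$. Then $G(\lceil\sqrt{\tau_j}\rceil)<Cy$, so $\sqrt{\tau_j}<\nu(Cy)$ and $q^j\le4y2^{\Lambda(Cy)}$. By (4.8), at most $C\Lambda(y)$ indices satisfy both $q^j>y$ and $g_j\le2y$.

In (A.6), the terms with $q^j\le t$ sum to $O(t)$. Those with $q^j>t$ and $g_j\le2t$ sum to $O(t\Lambda(t))$. For $r\ge1$, those with $2^rt<g_j\le2^{r+1}t$ sum to at most

$$C2^{-r}t\Lambda(2^rt)\le C2^{-r}(r+1)^Ct\Lambda(t).$$

This proves (A.6).

Apply Lemma 2(b) with $T=L_j+2$. Since $\sum2^{-L_j}\le\sum q^{-j}<\infty$, almost every record has $\|w_j^\circ\|_*^2\le C/g_j$ for large $j$.

Let $X=Z^\pm$. By (A.6) and the moment assumption, the three series

$$\sum_jq^jP\{X_0>q^j\},\qquad\sum_jEX_01\{g_j<X_0\le q^j\},\qquad\sum_jg_j^{-1}EX_0^21\{X_0\le g_j\}$$

converge. By (A.5), the first two give $\langle w_j,X1\{X>g_j\}\rangle\to0$ a.s. By Lemma 1, the third gives $\langle w_j^\circ,X1\{X\le g_j\}\rangle\to0$ a.s.

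Since $h_i$ is non-increasing, Birkhoff's theorem and summation by parts give $\sum_{i\le n}h_iX_i/\sum_{i\le n}h_i\to EX_0$. The same holds for each fixed truncation of $X$. As $p_i\sim2f(u)h_i$, it follows that $\langle\bar w_j,X1\{X\le g_j\}\rangle\to EX_0$. Letting $q\downarrow1$ proves (a).

For (b) and (c), take $q=2$. We need the following lemma.

**Lemma 5.** There is $c_0>0$ such that the following holds with $M_l=\lfloor c_0\Lambda(2^l)\rfloor$. For almost every record, all large $l$, and every integer $1\le\rho\le l^{\eta/4}$, there are non-empty finite sets $A,F$ of integers with

$$|F|\ge2^{l-4}M_l|A|/\rho, \tag{A.7}$$

such that for each $y\in F$ some $n\ge\tau_l$ satisfies

$$\mathcal A_n1_{y-A}\ge\rho2^{-l-1}. \tag{A.8}$$

*Proof.* We first choose $c_0$ so that, for large $l$,

$$L_{j-1}\ge2^{j-l}l^{1+\eta/2}\qquad\text{for }l<j\le l+M_l. \tag{A.9}$$

Suppose this fails for some $j$. By (A.4), $2^{j-1}\le CG(\tau_{j-1})L_{j-1}$, so $G(\tau_{j-1})\ge2^{l/2}$. Therefore

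$$\Lambda(2^{l/2})\le\log L_{j-1}<M_l+(1+\eta/2)\log l.$$

On the other hand, the two inequalities in (4.8) give

$$\Lambda(2^{l/2})-(1+\eta/2)\log l\ge c_1\Lambda(2^{l/2})\ge c_2\Lambda(2^l).$$

With $c_0=c_2$ this is a contradiction.

Let $\Gamma_j=\{i\in(\tau_{j-1},\tau_j]:\chi_i=1\}$ and $s_j=\rho2^{j-l}$, for $l<j\le l+M_l$. A *relation* is an identity $\sum\pm i=0$ over a non-empty set of distinct elements of these blocks, with at most $4s_j$ elements from $\Gamma_j$. We claim that for almost every record and large $l$ there is no relation. It suffices to consider $\rho=\lfloor l^{\eta/4}\rfloor$.

Suppose the largest element of a relation lies in $\Gamma_j$, and give it the sign $+$. There are at most $8s_j$ other elements, and they determine it together with their signs. It is selected with probability at most $2^{-L_{j-1}/2}$, independently of them. The expected number of such relations is thus at most

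$$2^{-L_{j-1}/2}\sum_{r\le8s_j}\frac{(2\kappa(\tau_j))^r}{r!}\le2^{-L_{j-1}/2}\Big(\frac{e2^{j+2}}{8s_j}\Big)^{8s_j}\le2^{-L_{j-1}/2+8(l+1)s_j}.$$

By (A.9), for large $l$ this is at most $2^{-L_{j-1}/4}\le2^{-l2^{j-l}/4}$. These bounds are summable over $j>l$ and over $l$, which proves the claim.

Let $A$ consist of all sums formed from exactly $s_j$ distinct elements of each $\Gamma_j$. Define $F_j$ in the same way, but with $s_j+1$ elements from the one block $\Gamma_j$. Put $F=\bigcup_jF_j$.

As there is no relation, different choices of elements give different sums. In particular, the sets $F_j$ are disjoint. By (A.5), $|\Gamma_j|\ge2^{j-2}$ for large $l$, and so

$$\frac{|F_j|}{|A|}=\frac{|\Gamma_j|-s_j}{s_j+1}\ge\frac{2^{j-3}}{2s_j}=\frac{2^{l-4}}\rho.$$

This gives (A.7).

If $y\in F_j$, then $y-i\in A$ for each of its $s_j+1$ summands $i\in\Gamma_j$. At most $2^{j+1}$ instants are selected up to $\tau_j$. So (A.8) holds with $n=\tau_j$. □

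*Part (b).* After a change of sign, we may assume that the integral diverges over $z>0$. Put $\pi_l=\Pi((2^l,2^{l+1}])$. By (4.8), $\sum2^l\pi_lM_l=\infty$. Choose integers $1\le\rho_l\le l^{\eta/4}$ tending to infinity so slowly that

$$\sum_l2^l\pi_lM_l/\rho_l=\infty. \tag{A.10}$$

For $l\ge l_0$, let $A_l,F_l$ be the sets given by Lemma 5 with $\rho=\rho_l$.

Declare each pair $(l,y)$, with $l\ge l_0$ and $y\in\mathbb Z$, to be a *seed* with probability $\pi_l/|A_l|$, independently of the others. A seed $(l,y)$ gives the mark $l$ to all instants in $y-A_l$. An instant receives the mark $l$ with probability at most $\pi_l$, so a.s. it has finitely many marks. Let $\pi_l'\le\pi_l$ be the probability that its largest mark is $l$.

Let $\Pi_l$ be $\Pi$ conditioned on $(2^l,2^{l+1}]$, for those $l$ with $\pi_l>0$. The measure $\Pi-\sum\pi_l'\Pi_l$ is non-negative and non-zero. Let $\{\zeta_i\}$ be i.i.d. with its normalized law, independent of the seeds.

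If the largest mark of $i$ is $l$, draw $Z_i$ from $\Pi_l$, using fresh independent randomness. If $i$ is unmarked, put $Z_i=\zeta_i$. Then $Z$ has marginal law $\Pi$. It is a time-invariant function of an i.i.d. sequence, and so it is stationary and ergodic.

Consider the events "$(l,y)$ is a seed for some $y\in F_l$". They are independent, with probabilities at least $1-\exp(-\pi_l|F_l|/|A_l|)$. By (A.7) and (A.10), infinitely many of them occur a.s. On the $l$th event, $Z_i>2^l$ throughout $y-A_l$, and (A.8) gives $\mathcal A_nZ^+\ge\rho_l/2$ for some $n\ge\tau_l$.

Finally, $Z_i^-\le\zeta_i^-$, and $\mathcal A_n\zeta^-$ is bounded a.s. by the strong law. Hence $\limsup\mathcal A_nZ=\infty$ a.s.

*Part (c).* For $r=1,2,\dots$, apply Lemma 5 with $\rho=r$ and $l=l_r$, and call the resulting sets $A_r,F_r$. Choose $l_r$ increasing so fast that $M_{l_r}\ge8^r$ and the numbers $v_r=2^{r+l_r}|A_r|$ are strictly increasing. With $T_r=\max A_r$, put

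$$\omega_p=\sum_{r\ge1}2^{-r}|A_r|^{-1}1\{T_r-p\in A_r\}.$$

This filter is causal and has total mass one.

Let $\{\xi_i'\}$ be i.i.d., equal to $v_r$ with probability $1/|F_r|$ and to zero otherwise. By (A.7), $\sum1/|F_r|<1$ and $E\xi_0'\le16\sum r4^{-r}<\infty$. Put $\xi_i=\xi_i'-E\xi_0'$. Then $Z_i\ge-E\xi_0'$ for all $i$.

Let $H_r$ be the event that $\xi'_{y-T_r}=v_r$ for some $y\in F_r$. Its probability is at least $1-1/e$. Changing finitely many $\xi_i'$ affects only finitely many $H_r$. By Kolmogorov's zero-one law, infinitely many $H_r$ therefore occur a.s.

On $H_r$ we have $Z_i\ge2^{l_r}-E\xi_0'$ for $i\in y-A_r$. By (A.8), $\mathcal A_nZ\ge r/2-E\xi_0'$ for some $n\ge\tau_{l_r}$. This proves (c). □
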